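# A direct proof of proper efficiency for the combined scalarizing method

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rastegar and Khorram introduced a scalarization of multiobjective problems with nonnegative weights $\lambda$ on the objectives, $\gamma$ on slack variables and $\mu$ on surplus variables. They gave conditions under which its optimal solutions are properly efficient. We prove their theorem in a few lines, directly from Geoffrion's definition. Of their hypotheses, only $\lambda+\gamma>0$ is used, and the proof gives the best possible trade-off bound in terms of the weights. The same argument proves their sufficient condition for $\varepsilon$-proper efficiency. For objectives that are bounded below, it also proves their sufficient conditions for proper and $\varepsilon$-proper efficiency in the two problems with only slack or only surplus variables.

**Keywords:** Multiple objective programming, Scalarization, Proper efficiency, Trade-off bounds, Approximate solutions.

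## 1 Introduction

A multiobjective optimization problem (MOP) is often solved through a family of single objective problems (SOPs). It is desirable that the solutions found in this way be properly efficient, so that the trade-offs between objectives are bounded. Geoffrion [3] proved this for weighted sums with positive weights. Ehrgott and Ruzika [2] obtained such guarantees for the $\epsilon$-constraint method by adding slack and surplus variables. Rastegar and Khorram [7] then combined these methods in one formulation.

We take the main theorem of [7] to be its Theorem 3.4, the sufficient condition for proper efficiency in the combined formulation. The proof there first establishes efficiency. It then uses active constraints to rewrite the objective as a weighted sum on part of the feasible set, and applies Geoffrion's theorem on that part. A technical lemma, whose proof is omitted with a reference to [2], carries the conclusion back to the whole feasible set.

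The closest later work known to us is that of Zamani and Soleimani-damaneh [9]. Their Theorem 3.1 gives proper efficiency for scalarizing functions whose subgradients are bounded below by a positive vector. It can be applied to the combined formulation after the auxiliary variables have been eliminated (see Remark 3.3). Its proof argues by contradiction along sequences, and relies on Benson's characterization of proper efficiency [1] and a nonsmooth mean value theorem.

The proof below uses none of these intermediate results. Given an optimal solution and any competitor, we add the competitor's gains to the slack variables and its losses to the surplus variables. The left sides of the constraints do not change, so optimality bounds the gains by the losses.

Parts of this argument have precedents. Moving a gain into a slack variable is used in [7, Theorems 3.2 and 6.1] to exclude dominating points. Moving the losses at the same time is what allows us to treat every competitor. Our last step is Geoffrion's estimate for weighted sums [3], with different weights on the two sides. Inequalities between weighted gains and losses also underlie Kasimbeyli's conic scalarization [4]. Weidner [8] gives an account of the general relation between sublinear functionals and proper efficiency.

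Section 2 fixes the definitions. Section 3 proves the main theorem and its converse. Sections 4 and 5 adapt the proof to the problems with one kind of auxiliary variable, and Section 6 treats approximate solutions. Section 7 summarizes the results.

## 2 Preliminaries and notation

Let $X$ be a nonempty set and $f:X\to\mathbb R^p$. We consider the MOP

$$\min_{x\in X}\ f(x)=(f_1(x),\dots,f_p(x)). \tag{2.1}$$

No convexity or continuity is assumed. Boundedness of $f(X)$ is a standing assumption in [7], but not here.

Both $\le$ and $<$ are read componentwise for vectors. We write $a\cdot b=\sum_k a_kb_k$, $\|a\|=\max_k|a_k|$ and $\mathbf 1=(1,\dots,1)$. The vector $a_+$ has components $\max\{0,a_k\}$.

**Definition 2.1** ([3]). A point $\hat x\in X$ is *efficient* if no $x\in X$ satisfies $f(x)\le f(\hat x)$ and $f(x)\ne f(\hat x)$. It is *properly efficient with constant* $M>0$ if it is efficient and, whenever $x\in X$ and $f_i(x)<f_i(\hat x)$, some index $j$ satisfies $f_j(x)>f_j(\hat x)$ and

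$$\frac{f_i(\hat x)-f_i(x)}{f_j(x)-f_j(\hat x)}<M.$$

It is *properly efficient* if this holds for some $M$.

**Definition 2.2** ([5, 6]). Let $\varepsilon\in\mathbb R^p$ with $\varepsilon\ge0$. Replacing the vector $f(\hat x)$ by $f(\hat x)-\varepsilon$ throughout Definition 2.1 defines *$\varepsilon$-efficient* and *$\varepsilon$-properly efficient* points.

**Definition 2.3.** Let $\delta\ge0$. A feasible point of an SOP is *$\delta$-optimal* if its objective value exceeds that of any feasible point by at most $\delta$.

Given $\hat x\in X$, the *gain* and the *loss* of a point $x\in X$ are the nonnegative vectors

$$g=(f(\hat x)-\varepsilon-f(x))_+,\qquad \ell=(f(x)-f(\hat x)+\varepsilon)_+ .$$

They satisfy

$$f(x)=f(\hat x)-\varepsilon-g+\ell,\qquad g_k\ell_k=0\quad(1\le k\le p). \tag{2.2}$$

We take $\varepsilon=0$ unless $\varepsilon$ appears in the statement being proved. For $a>0$ and $b\ge0$ in $\mathbb R^p$, put

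$$K(a,b)=\max_{1\le i\le p}\ \frac1{a_i}\sum_{k\ne i}b_k .$$

## 3 The combined scalarized problem

Let $\lambda,\gamma,\mu\ge0$ be vectors in $\mathbb R^p$, and let $\alpha$ be a vector of upper bounds, whose entries may be $+\infty$. The formulation of [7] is

$$\begin{aligned}\min\quad&\lambda\cdot f(x)-\gamma\cdot s^++\mu\cdot s^-\\ \text{s.t.}\quad&f(x)+s^+-s^-\le\alpha,\\ &x\in X,\quad s^+,s^-\ge0.\end{aligned} \tag{3.1}$$

The following is the main theorem.

**Theorem 3.1.** *Let $\lambda+\gamma>0$, and let $(\hat x,\hat s^+,\hat s^-)$ be optimal for SOP (3.1). Then $\hat x$ is properly efficient, with any constant $M>K(\lambda+\gamma,\lambda+\mu)$.*

**Proof.** Let $x\in X$ have gain $g$ and loss $\ell$, so that $f(x)=f(\hat x)-g+\ell$. The point $(x,\ \hat s^++g,\ \hat s^-+\ell)$ is feasible, because

$$f(x)+(\hat s^++g)-(\hat s^-+\ell)=f(\hat x)+\hat s^+-\hat s^-\le\alpha .$$

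Its objective value minus the optimal value is $(\lambda+\mu)\cdot\ell-(\lambda+\gamma)\cdot g$, and this must be nonnegative.

Suppose that $f_i(x)<f_i(\hat x)$, so that $g_i>0$ and $\ell_i=0$. Let $\ell_j$ be a largest component of $\ell$. Then

$$0<(\lambda_i+\gamma_i)g_i\le(\lambda+\gamma)\cdot g\le(\lambda+\mu)\cdot\ell\le\ell_j\sum_{k\ne i}(\lambda_k+\mu_k).$$

Hence $\ell_j>0$, that is, $f_j(x)>f_j(\hat x)$. This proves efficiency. It also shows that the ratio in Definition 2.1, which is $g_i/\ell_j$, is at most $K(\lambda+\gamma,\lambda+\mu)$. $\square$

**Remark 3.2.** Theorem 3.4 of [7] concludes proper efficiency from the hypotheses of Theorem 3.1 together with three more:

- $\lambda+\mu>0$;
- for each $i$, exactly one of $\hat s_i^+$ and $\hat s_i^-$ is positive;
- $f(X)$ is bounded.

It is therefore contained in Theorem 3.1.

**Remark 3.3.** For comparison, we describe the route through [9] when $\alpha$ is finite. An optimal solution can exist only if $\gamma\le\mu$. Otherwise, raising some $s_k^+$ and $s_k^-$ equally would lower the objective. When $\gamma\le\mu$, minimizing over $s^+$ and $s^-$ leaves the objective $\varphi(f(x))$, where

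$$\varphi(y)=\lambda\cdot y+\sum_{k=1}^p\max\{\gamma_k(y_k-\alpha_k),\ \mu_k(y_k-\alpha_k)\}.$$

This function is convex, and all its subgradients are at least $\lambda+\gamma$. So [9, Theorem 3.1] applies. The removal of the three extra hypotheses can thus also be deduced from that theorem, although without a value for $M$.

The next example shows that the trade-off bound is sharp.

**Example 3.4.** Let $p\ge2$, $\lambda+\gamma>0$ and $\gamma\le\mu$. Let the index $i$ attain the maximum defining $K=K(\lambda+\gamma,\lambda+\mu)$. Put $y_i=-K$ and $y_k=1$ for $k\ne i$. Take $X=\{0,y\}$, $f(x)=x$ and $\alpha=0$.

Set $c_i=\gamma_i$ and $c_k=\mu_k$ for $k\ne i$. Since $0\le\gamma\le c\le\mu$, every feasible point has objective value at least

$$\lambda\cdot x+c\cdot(s^--s^+)\ge(\lambda+c)\cdot x=0 .$$

Thus $(0,0,0)$ is optimal, and every trade-off ratio between $0$ and $y$ equals $K$.

We next give the converse, which is Theorem 3.6 of [7]. The parameters and the argument are those of [7], written in terms of gains and losses. Contrary to the comment following that theorem, boundedness of $f(X)$ is not needed.

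**Theorem 3.5.** *Let $\hat x$ be properly efficient with constant $M$. Let $\sum_k\lambda_k=1$, $\gamma=0$, $\mu\ge M\mathbf 1$ and $\alpha=f(\hat x)$. Then $(\hat x,0,0)$ is optimal for SOP (3.1).*

**Proof.** The point $(\hat x,0,0)$ is feasible. Any feasible $(x,s^+,s^-)$ satisfies $s^-\ge\ell$, so proper efficiency gives

$$\lambda\cdot g\le\|g\|\le M\|\ell\|\le\mu\cdot s^-.$$

By (2.2), $\lambda\cdot f(x)+\mu\cdot s^-\ge\lambda\cdot f(\hat x)$. $\square$

Since one may take $\lambda>0$ here, the properly efficient points are exactly the $x$-parts of optimal solutions of the problems (3.1) with $\lambda+\gamma>0$.

## 4 The problem with slack variables only

Fixing $s^-=0$ in SOP (3.1) gives

$$\min\{\lambda\cdot f(x)-\gamma\cdot s\ :\ f(x)+s\le\alpha,\ x\in X,\ s\ge0\}. \tag{4.1}$$

An optimal solution of this problem need not be optimal for SOP (3.1), so a separate argument is required. We first record the last step of the main proof in a form that can be reused.

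**Lemma 4.1.** *Fix $\hat x\in X$ and $\varepsilon\ge0$.*

*(i) If $a>0$, $b\ge0$ and $a\cdot g\le b\cdot\ell$, then $\|g\|\le K(a,b)\|\ell\|$.*

*(ii) If one constant $C\ge0$ satisfies $\|g\|\le C\|\ell\|$ for all $x\in X$, then $\hat x$ is $\varepsilon$-properly efficient with any constant $M>C$.*

**Proof.** (i) If $g_i>0$, then $\ell_i=0$, and so $a_ig_i\le b\cdot\ell\le\|\ell\|\sum_{k\ne i}b_k$.

(ii) If $g_i>0$, choose $j$ with $\ell_j=\|\ell\|$. Then $\ell_j>0$ and $g_i/\ell_j\le C$. This gives both $\varepsilon$-efficiency and the trade-off bound. $\square$

We say that $f$ is *bounded below* if each $f_k$ is bounded below on $X$. In that case, for fixed $\hat x$ and $\varepsilon$, we choose $B>0$ such that $\|g\|\le B$ for all $x\in X$.

The next result contains Theorem 4.2 of [7].

**Theorem 4.2.** *Let $f$ be bounded below and let $\lambda+\gamma>0$. If $(\hat x,\hat s)$ is optimal for SOP (4.1) and $\hat s>0$, then $\hat x$ is properly efficient.*

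**Proof.** Put $r=\min_k\hat s_k>0$ and let $x\in X$. If $\|\ell\|>r$, then $\|g\|\le(B/r)\|\ell\|$.

Otherwise $s=\hat s+g-\ell$ is nonnegative, and $f(x)+s=f(\hat x)+\hat s\le\alpha$. Comparing the objective values of $(x,s)$ and $(\hat x,\hat s)$ gives $(\lambda+\gamma)\cdot g\le(\lambda+\gamma)\cdot\ell$.

Lemma 4.1 now applies with $C=\max\{B/r,\ K(\lambda+\gamma,\lambda+\gamma)\}$. $\square$

## 5 The problem with surplus variables only

Fixing $s^+=0$ in SOP (3.1) gives the problem with flexible constraints,

$$\min\{\lambda\cdot f(x)+\mu\cdot s\ :\ f(x)-s\le\alpha,\ x\in X,\ s\ge0\}. \tag{5.1}$$

Here we use a fixed fraction of the gain to reduce the surplus. The result contains Theorem 5.3 of [7].

**Theorem 5.1.** *Let $f$ be bounded below and let $\lambda+\mu>0$. If $(\hat x,\hat s)$ is optimal for SOP (5.1) and $\hat s>0$, then $\hat x$ is properly efficient.*

**Proof.** Choose $\theta\in(0,1]$ with $\theta B\le\min_k\hat s_k$. For any $x\in X$, the vector $s=\hat s-\theta g+\ell$ is nonnegative, and

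$$f(x)-s=f(\hat x)-\hat s-(1-\theta)g\le\alpha .$$

Optimality gives $(\lambda+\theta\mu)\cdot g\le(\lambda+\mu)\cdot\ell$. Since $\lambda+\theta\mu>0$, Lemma 4.1 applies. $\square$

**Remark 5.2.** The optimal solution in Theorem 3.5 has $s^+=0$, so it also solves SOP (5.1). This gives Theorem 5.5 of [7].

**Example 5.3.** Boundedness below cannot be dropped from Theorems 4.2 and 5.1. Let $f(x)=x$ on

$$X=\{(0,0)\}\cup\{(-t,2):t>0\}.$$

The point $\hat x=(0,0)$ is not properly efficient, since the ratios $t/2$ are unbounded. Take $\hat s=(1,1)$.

For SOP (4.1) with $\lambda=\gamma=\alpha=(1,1)$, the constraints force $x=\hat x$, and $(\hat x,\hat s)$ is optimal.

For SOP (5.1) with $\lambda=(0,1)$, $\mu=(1,1)$ and $\alpha=(-1,-1)$, the least objective value with $x=\hat x$ is $2$, attained at $\hat s$. Every other $x$ gives a value of at least $5$. So $(\hat x,\hat s)$ is again optimal.

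## 6 $\varepsilon$-properly efficient solutions

In this section $\varepsilon\ge0$ is a vector, $\delta\ge0$ is a number, and gains and losses are measured from $f(\hat x)-\varepsilon$ as in (2.2).

### 6.1 A condition for problem (3.1)

**Theorem 6.1.** *Let $\lambda+\gamma>0$ and $\delta\le(\lambda+\gamma)\cdot\varepsilon$. If $(\hat x,\hat s^+,\hat s^-)$ is $\delta$-optimal for SOP (3.1), then $\hat x$ is $\varepsilon$-properly efficient, with any constant $M>K(\lambda+\gamma,\lambda+\mu)$.*

**Proof.** For any $x\in X$, the point $(x,\ \hat s^++\varepsilon+g,\ \hat s^-+\ell)$ is feasible by (2.2). Comparing objective values gives

$$(\lambda+\mu)\cdot\ell-(\lambda+\gamma)\cdot(g+\varepsilon)\ge-\delta .$$

Hence $(\lambda+\gamma)\cdot g\le(\lambda+\mu)\cdot\ell$, and Lemma 4.1 applies. $\square$

**Remark 6.2.** This contains Theorem 6.3 of [7]. That theorem also requires $\gamma>0$, $\sum_k\lambda_k=1$, $f(\hat x)+\hat s^+-\hat s^-<\alpha$ and boundedness of $f(X)$.

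### 6.2 A condition for problem (4.1)

The next result contains Theorem 6.6 of [7].

**Theorem 6.3.** *Let $f$ be bounded below, $\lambda+\gamma>0$ and $\delta\le(\lambda+\gamma)\cdot\varepsilon$. If $(\hat x,\hat s)$ is $\delta$-optimal for SOP (4.1) and $f(\hat x)+\hat s<\alpha$, then $\hat x$ is $\varepsilon$-properly efficient.*

**Proof.** Choose $r>0$ with $f(\hat x)+\hat s+r\mathbf 1\le\alpha$, and let $x\in X$. If $\|\ell\|>r$, then $\|g\|\le(B/r)\|\ell\|$.

Otherwise $(x,\ \hat s+r\mathbf 1+\varepsilon+g-\ell)$ is feasible by (2.2), and therefore

$$(\lambda+\gamma)\cdot(\ell-g-\varepsilon)-r\,\gamma\cdot\mathbf 1\ge-\delta .$$

This implies $(\lambda+\gamma)\cdot g\le(\lambda+\gamma)\cdot\ell$. Lemma 4.1 applies with $C=\max\{B/r,\ K(\lambda+\gamma,\lambda+\gamma)\}$. $\square$

### 6.3 Conditions for problem (5.1)

The last two results contain Theorems 6.11 and 6.13 of [7]. As with Theorem 3.5, the converse follows the argument given there.

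**Theorem 6.4.** *Let $f$ be bounded below, $\lambda+\mu>0$ and $\delta\le\lambda\cdot\varepsilon$. If $(\hat x,\hat s)$ is $\delta$-optimal for SOP (5.1) and $\hat s>0$, then $\hat x$ is $\varepsilon$-properly efficient.*

**Proof.** Choose $\theta\in(0,1]$ with $\theta B\le\min_k\hat s_k$. For $x\in X$, put $s=\hat s-\theta g+\ell\ge0$. Then

$$f(x)-s=f(\hat x)-\hat s-\varepsilon-(1-\theta)g\le\alpha,$$

so $\delta$-optimality gives

$$(\lambda+\mu)\cdot\ell-(\lambda+\theta\mu)\cdot g-\lambda\cdot\varepsilon\ge-\delta .$$

Hence $(\lambda+\theta\mu)\cdot g\le(\lambda+\mu)\cdot\ell$. Since $\lambda+\theta\mu>0$, Lemma 4.1 applies. $\square$

**Theorem 6.5.** *Let $\hat x$ be $\varepsilon$-properly efficient with constant $M$. Let $\sum_k\lambda_k=1$, $\mu\ge M\mathbf 1$ and $\alpha=f(\hat x)-\varepsilon$. Then $(\hat x,\varepsilon)$ is $\delta$-optimal for SOP (5.1) with $\delta=(\lambda+\mu)\cdot\varepsilon$.*

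**Proof.** The point $(\hat x,\varepsilon)$ is feasible. Any feasible $(x,s)$ satisfies $s\ge\ell$, so $\lambda\cdot g\le\|g\|\le M\|\ell\|\le\mu\cdot s$. By (2.2),

$$\lambda\cdot f(x)+\mu\cdot s\ge\lambda\cdot f(\hat x)-\lambda\cdot\varepsilon=\lambda\cdot f(\hat x)+\mu\cdot\varepsilon-\delta .\qquad\square$$

## 7 Conclusion

In the combined formulation, the slack variables can absorb any gain and the surplus variables can absorb any loss. When $\lambda+\gamma>0$, one comparison of objective values therefore gives both efficiency and a sharp trade-off bound. With only one kind of auxiliary variable, the absorption is limited, and a lower bound on the objectives completes the argument. Table 1 lists the sufficient conditions proved above.

**Table 1.** Sufficient conditions for proper efficiency (first three rows) and $\varepsilon$-proper efficiency (last three rows).

| SOP | Solution | Hypotheses | Theorem here | Theorem in [7] |
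|---|---|---|---|---|
| (3.1) | optimal | $\lambda+\gamma>0$ | 3.1 | 3.4 |
| (4.1) | optimal | $\lambda+\gamma>0$, $\hat s>0$, $f$ bounded below | 4.2 | 4.2 |
| (5.1) | optimal | $\lambda+\mu>0$, $\hat s>0$, $f$ bounded below | 5.1 | 5.3 |
| (3.1) | $\delta$-optimal | $\lambda+\gamma>0$, $\delta\le(\lambda+\gamma)\cdot\varepsilon$ | 6.1 | 6.3 |
| (4.1) | $\delta$-optimal | $\lambda+\gamma>0$, $\delta\le(\lambda+\gamma)\cdot\varepsilon$, $f(\hat x)+\hat s<\alpha$, $f$ bounded below | 6.3 | 6.6 |
| (5.1) | $\delta$-optimal | $\lambda+\mu>0$, $\delta\le\lambda\cdot\varepsilon$, $\hat s>0$, $f$ bounded below | 6.4 | 6.11 |
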